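# The minimax Hellinger risk of horizon images with unknown class distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the minimax squared Hellinger risk for an image of $N$ independent pixels in two regions whose densities are unknown members of an arbitrary class. The regions are separated by the graph of a Hölder function of smoothness $\alpha\ge1$, in any dimension, and a pixel cut by the graph follows the volume-weighted mixture. For $\alpha>1$ each region is assumed to be at least one pixel thick. The risk is the sum of an explicit boundary term and a term given by the i.i.d. minimax risks of the class. The constants do not depend on the class.

For planar Lipschitz horizons and mixtures of $L$ known densities, Antoniadis, Bigot and von Sachs gave the bound $(\log^3N/N)^{1/2}$, assuming bounded likelihood ratios and $L=O(\log N)$. Without either assumption, we show that the worst-case minimax rate is $\min\{1,N^{-1/2}+L/N\}$. Penalised likelihood on quad-trees attains it when cells share their mixture weights, whereas fitting each cell separately has worst-case rate $\min\{1,(L/N)^{1/2}\}$. The optimal rate is reached in polynomial time if $L=O(\log N)$, or if both regions have area bounded below.

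KEYWORDS: Horizon model; Mixture model; Minimax risk; Recursive dyadic partition; Functional images.

## 1. INTRODUCTION

In this paper we study how accurately the pixel distributions of a two-region image can be estimated without labelled data. The question arises in magnetic resonance spectroscopy and in remote sensing, where each pixel carries a whole curve. Both the boundary between the regions and the distribution on each side must then be learnt from the same image. Our goal is the exact order of the cost of these two tasks together.

We start from Proposition 3.3 of Antoniadis, Bigot and von Sachs (2006), which builds on Kolaczyk, Ju and Gopal (2005). There the boundary is a Lipschitz graph, and each side carries a mixture of given densities $g_1,\dots,g_L$. Assuming $g_\ell/g_{\ell'}\le B$ and $L=O(\log N)$, a penalised likelihood estimator on recursive dyadic partitions has Hellinger risk

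$$L\cdot O\big((\log N/N)^{1/2}\big)=O\big((\log^3N/N)^{1/2}\big).\tag{1}$$

The ratio condition excludes distinct Gaussian components, and the bound does not account for learning the components.

Girard (2010) obtained $(\log N/N)^{1/2}$ for two known components under a weaker $\chi^2$ condition, and handled unknown components through a labelled sample. Cohen and Le Pennec (2013) proved an oracle inequality for unknown Gaussian components, with a logarithmic factor in the penalty. For i.i.d. data, Compton *et al.* (2026) recently obtained the Hellinger rate $L/N$ for arbitrary known components.

Estimation of the region itself has a longer history. The rate $N^{-1/2}$ for a Lipschitz edge between separated grey levels in Gaussian noise goes back to Korostelev and Tsybakov (1993). See also Donoho (1999), Li and Ghosal (2017), and Kim and Ohn (2026).

Our main result, Proposition 3.1, gives matching upper and lower bounds for every class of densities, with no condition on its entropy, likelihood ratios or separation. It covers every dimension and every smoothness $\alpha\ge1$, with regions at least one pixel thick when $\alpha>1$. In the setting of (1) our results replace the bound by $N^{-1/2}$. This is attained in polynomial time, and is optimal whenever two components stay a fixed distance apart. We also obtain exact rates for unknown Gaussian classes, and show that for smoother boundaries the exponent can depend on the class variances.

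Section 2 sets out the model and the estimators. The risk bounds are stated in Section 3 and applied to Gaussian images in Section 4. Section 5 discusses their limits. The proofs are collected in the Appendix.

## 2. THE HORIZON FRAMEWORK AND ESTIMATION METHODOLOGY

### 2.1 Model description

Divide $[0,1]^d$, $d\ge2$, into $N=r^d$ open cubic pixels, where $r\ge4$ is a power of two. Write points as $(x,y)$ with $y\in[0,1]$. The pixels form $r$ horizontal *layers* and $N_0=r^{d-1}$ vertical *columns*.

Fix $\alpha\ge1$ and $A>0$. Put $\zeta=0$ if $\alpha=1$, and $\zeta=1/r$ if $\alpha>1$. Let $\Gamma$ be the set of functions $\gamma:[0,1]^{d-1}\to[\zeta,1-\zeta]$ whose derivatives of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $A$, and whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $A$. For $\alpha=1$ these are all the $A$-Lipschitz horizons.

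Let $\mathcal S$ be any nonempty class of densities on a countably generated $\sigma$-finite measure space. For $f_0,f_1\in\mathcal S$ and $a\in[0,1]$, write $f_a=(1-a)f_0+af_1$. We observe independent variables

$$X_i\sim p_i=f_{a_i},\qquad i=1,\dots,N,$$

where $a_i$ is the fraction of pixel $i$ lying under the graph of $\gamma$. In the *pure-pixel* variant, $a_i$ is instead $1$ if the centre of the pixel lies strictly under the graph, and $0$ otherwise.

We call any family of densities $q=(q_i)$ an image. Put

$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad H^2(p,q)=\sum_ih^2(p_i,q_i),\qquad R(p,\hat p)=N^{-1}\mathbb EH^2(p,\hat p).$$

The sum $H^2$ dominates the squared Hellinger distance between the joint laws. The minimax risk is

$$\mathcal R_N(\mathcal S)=\inf_{\hat p}\ \sup_{\gamma\in\Gamma,\ f_0,f_1\in\mathcal S}R(p,\hat p).$$

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $(d,\alpha,A)$.

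### 2.2 Two characteristics of a class

Let $\rho_m=\inf_{\hat f}\sup_{f\in\mathcal S}\mathbb Eh^2(f,\hat f)$ be the minimax risk for $m$ i.i.d. observations. The *learning cost* of $\mathcal S$ is

$$D_N=\max_{N_0\le m\le N}m\rho_m .$$

Let $\Delta$ be the $h$-diameter of $\mathcal S$. The effect on one column of moving the boundary by $t$ pixels is measured by

$$\omega(t)=\sup_{f_0,f_1\in\mathcal S}h^2(f_0,f_t)\quad(0\le t\le1),\qquad\omega(t)=t\Delta^2\quad(t\ge1).$$

The distance $h(f_0,f_t)$ is familiar from sparse mixture detection (Cai and Wu 2014). The *boundary cost* is

$$B_N=\max_{M\in\{1,2,4,\dots,r\}}\min\{M^{d-1},b(M)\},\qquad b(M)=N_0\,\omega(rM^{-\alpha}).$$

### 2.3 Penalised likelihood on recursive dyadic partitions

Let $d=2$, and let $g_1,\dots,g_L$, $L\ge2$, be known densities. Denote by $\mathcal S_k$ their mixtures with at most $k$ nonzero weights. A recursive dyadic partition (RDP) $\mathcal P$ is obtained from the unit square by repeatedly splitting cells into four, at most down to pixel size.

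The *cellwise* estimator gives each cell its own mixture and maximises

$$\sum_i\log q_i(X_i)-20L|\mathcal P|.$$

This is the mixlet estimator behind (1), with continuous weights and a specified penalty constant.

The *shared-weight* estimator colours the cells with $K\le N$ colours. All cells of colour $j$ use one mixture, with weights supported on a nonempty set $S_j\subset\{1,\dots,L\}$. Over all these choices it maximises

$$\sum_i\log q_i(X_i)-8|\mathcal P|\log(eK)-44\sum_{j=1}^K|S_j|\log(eL/|S_j|).$$

### 2.4 A procedure for an arbitrary class

1. *Splitting.* The test set $V$ consists of the even layers among $2,\dots,r-1$. All other pixels are training pixels.

2. *Candidates.* A finite set $\mathcal Q$ of images is built by applying i.i.d. density estimators to the training pixels on either side of trial boundaries. The choices of $\mathcal Q$ are specified in the proofs.

3. *Selection.* With $\psi(f,g)=(\sqrt g-\sqrt f)/(\sqrt g+\sqrt f)$ and $0/0=0$, set
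$$T(q,q')=\sum_{i\in V}\psi(q_i,q'_i)(X_i).$$
A *winner* of $\mathcal Q$ is a minimiser over $q\in\mathcal Q$ of $\max_{q'\in\mathcal Q}T(q,q')$. We keep its values on $V$.

4. *Completion.* The steps are repeated with the odd layers among $2,\dots,r-1$. Layers $1$ and $r$ are estimated separately.

The selection rule is that of Baraud and Birgé (2018), used for hold-out as in Birgé (2006). Running a given learner on many trial subsets and then selecting also appears, for mixtures, in Ashtiani *et al.* (2018).

## 3. STATISTICAL PROPERTIES IN THE HORIZON MODEL

### 3.1 The minimax risk for an arbitrary class

**Proposition 3.1.** *In the model of Section 2.1, for every class $\mathcal S$ and every $r$,*

$$c\,\frac{B_N+D_N}{N}\le\mathcal R_N(\mathcal S)\le C\,\frac{B_N+D_N}{N}.$$

*If $\alpha=1$, the upper bound holds for arbitrary values $a_i\in[0,1]$ on the pixels met by the graph. If $\alpha=1$ and $\mathcal S$ is connected for $h$, the lower bound also holds for pure pixels.*

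For planar Lipschitz horizons we have $b(M)=N\Delta^2/M$, so the result reads

$$\mathcal R_N(\mathcal S)\asymp\min\Big\{\Delta^2,\frac{\Delta}{\sqrt N}\Big\}+\frac{D_N}N.\tag{2}$$

In (1) the complexity of the class multiplies the boundary rate. Formula (2) shows that the two costs only add.

### 3.2 Mixtures of known components

In Sections 3.2 and 3.3 we take $d=2$ and $\alpha=1$. The upper bounds hold for arbitrary densities $g_\ell$, and for arbitrary $a_i\in[0,1]$ on the pixels met by the graph. Write $\delta=h(f_0,f_1)$.

**Proposition 3.2.** *If $f_0,f_1\in\mathcal S_L$, the cellwise estimator satisfies*

$$R(p,\hat p)\le C\big(\delta\sqrt{L/N}+L/N\big).$$

*Conversely, suppose that the $g_\ell$ have disjoint supports. Every estimator that chooses an RDP, in any way, and then maximises the likelihood in each cell has worst-case risk at least $c\min\{1,\sqrt{L/N}\}$.*

Thus the cellwise method already improves on (1), but no choice of penalty removes the factor $\sqrt L$ in general. Sharing weights does remove it.

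**Proposition 3.3.** *For all $1\le k\le L$ and $f_0,f_1\in\mathcal S_k$, the shared-weight estimator satisfies*

$$R(p,\hat p)\le C\Big(\frac{\delta}{\sqrt N}+\frac{k\log(eL/k)}N\Big).$$

*Moreover, with the supremum taken over all sample spaces and components,*

$$\sup_{g_1,\dots,g_L}\mathcal R_N(\mathcal S_k)\asymp\min\Big\{1,\ \frac1{\sqrt N}+\frac{k\log(eL/k)}N\Big\}.$$

This estimator uses no knowledge of $A$, $k$ or $\delta$. It keeps the rate $N^{-1/2}$ for $L$ up to order $\sqrt N$, and for $\log L$ up to order $\sqrt N$ when $k$ is bounded.

### 3.3 Computation in polynomial time

The shared-weight criterion cannot be maximised by the usual tree pruning, because it couples distant cells. A version of the procedure in Section 2.4 avoids this difficulty.

**Proposition 3.4.** *For fixed $A$, there is an estimator computable from the values $g_\ell(X_i)$ in a number of operations polynomial in $N$ and $L$, with the following property. If $f_0,f_1\in\mathcal S_L$ and $\eta\ge0$ is the area of the smaller region, then*

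$$R(p,\hat p)\le C\Big(\frac1{\sqrt N}+\frac LN\min\Big\{\frac{\sqrt N}{\log N},\frac1\eta\Big\}\Big).$$

For $L=O(\log N)$, the regime of (1), this is $O(N^{-1/2})$ over the whole horizon class.

## 4. GAUSSIAN EXAMPLES

We take $d=2$ and consider three classes.

(a) *Unknown mixtures.* The class consists of all mixtures of $L$ Gaussian densities on $\mathbb R^n$ with diagonal covariances. Weights, means and variances are unknown and unrestricted. This contains the wavelet-domain model of Antoniadis *et al.* (2006).

(b) *Unknown smooth curves.* Each pixel carries the wavelet coefficients of a curve observed at $n=2^J\ge2$ times. The class consists of the laws $\mathcal N(\theta,n^{-1}I)$, with $\theta=(\theta_{jk})_{0\le j<J,\,0\le k<2^j}$ in the Besov body

$$\big\|\big(2^{j(s+1/2-1/\mathsf p)}\|\theta_{j\cdot}\|_{\mathsf p}\big)_j\big\|_{\mathsf q}\le1,\qquad1\le\mathsf p,\mathsf q\le\infty,\quad s>(1/\mathsf p-1/2)_+.$$

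(c) *Unequal variances.* The class is $\{\mathcal N(0,I_2),\mathcal N(0,\sigma^2I_2)\}$ with $\sigma^2>2$. Put $\kappa=\sigma^2/(\sigma^2-1)\in(1,2)$.

**Proposition 4.1.** *With constants that may also depend on $s,\mathsf p,\mathsf q,\sigma$:*

*(a) if $\alpha=1$ and $Ln\log N\le\sqrt N$, then $\mathcal R_N\asymp N^{-1/2}$;*

*(b) if $\alpha=1$, then $\mathcal R_N\asymp N^{-1/2}+N^{-1}\min\{N,\ n,\ (nN)^{1/(2s+1)}\}$;*

*(c) for every $\alpha\ge1$, $\mathcal R_N\asymp N^{-1+(1+\kappa)/(2+2\alpha\kappa)}$.*

In (b), the rate $N^{-1/2}$ holds exactly when $n=O(N^{\max(1/2,\,s-1/2)})$. In (c) with $\alpha>1$, the exponent varies continuously with the variance ratio. The classical edge-estimation exponent $\alpha/(\alpha+1)$ appears only in the limit $\sigma\to\infty$.

## 5. CONCLUSION

In the horizon model, the order of the minimax Hellinger risk is determined by the modulus $\omega$ and the i.i.d. risks of the class. In particular, none of the logarithmic factors in (1) is needed.

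The estimator of Proposition 3.1 depends on $(\mathcal S,\alpha,A)$ and uses exhaustive search. We have proved adaptation and polynomial running time only for known components and planar Lipschitz horizons. We do not know whether the optimal rate can be reached in polynomial time when $L\gg\log N$ and one region is thin. Boundaries with $\alpha<1$, and regions thinner than a pixel when $\alpha>1$, are not covered.

## APPENDIX

**Preliminaries.** Recall that $h^2$ is jointly convex. For a fixed pair $(f_0,f_1)$, put $\omega_{01}(t)=h^2(f_0,f_t)$ for $t\le1$ and $\omega_{01}(t)=t\,h^2(f_0,f_1)$ for $t\ge1$. Then

$$\tfrac14\lambda^2\omega_{01}(t)\le\omega_{01}(\lambda t)\le\lambda\,\omega_{01}(t),\qquad0\le\lambda\le1.\tag{3}$$

For $t\le1$, the upper bound is convexity. The lower bound follows from $f_{\lambda t}-f_0=\lambda(f_t-f_0)$ and $\sqrt{f_0}+\sqrt{f_{\lambda t}}\le2(\sqrt{f_0}+\sqrt{f_t})$. The case $t>1$ follows from the case $t=1$ and the definition. In particular, $\omega_{01}$ and $\omega$ are nondecreasing.

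Since $u+v\le(\sqrt u+\sqrt v)^2\le2(u+v)$, we also have, for $t\le1$,

$$\tfrac14I(t)\le h^2(f_0,f_t)\le I(t),\qquad I(t)=\int\frac{t^2(f_1-f_0)^2}{f_0+tf_1}.\tag{4}$$

If $a+a'\le1$ and $t=|a-a'|$, then $f_a+f_{a'}\ge f_0+tf_1$, so $h^2(f_a,f_{a'})\le I(t)$. Exchanging $f_0$ and $f_1$ when $a+a'>1$ gives, in all cases,

$$h^2(f_a,f_{a'})\le4\,\omega(|a-a'|).\tag{5}$$

We use Assouad's lemma (Tsybakov 2009, Chapter 2) in the following form. Suppose that parameters indexed by $\{0,1\}^K$ have squared distances at least $\Psi$ times their Hamming distances. Suppose also that the data laws at adjacent vertices have squared Hellinger distance at most $1$. Then the minimax expected squared distance is at least $K\Psi/64$.

The next lemma is a variant of the bounds of Baraud and Birgé (2018). Write $H_V^2$ for the sum $H^2$ restricted to $V$.

**Lemma A.1.** *For a fixed finite set $\mathcal Q$ there is a random variable $\xi$ with $\mathbb E\xi\le32\log|\mathcal Q|$ such that, simultaneously for all nonempty $\mathcal Q'\subset\mathcal Q$, every winner $\hat q$ of $\mathcal Q'$ satisfies*

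$$H_V^2(p,\hat q)\le66\min_{q\in\mathcal Q'}H_V^2(p,q)+32\xi.$$

*Proof.* Consider one pixel, with densities $p,q,q'$. Put $\psi=\psi(q,q')$ and $z=(\sqrt q+\sqrt{q'})/2$. Then $\int\psi z^2=0$, and

$$\int2\psi z(\sqrt p-z)=\tfrac12h^2(p,q)-\tfrac12h^2(p,q'),$$

$$\int\psi(\sqrt p-z)^2\le\int(\sqrt p-z)^2=\tfrac12h^2(p,q)+\tfrac12h^2(p,q')-\tfrac14h^2(q,q').$$

Adding gives $\int\psi p\le h^2(p,q)-\frac14h^2(q,q')$. From $p\le2q+2(\sqrt p-\sqrt q)^2$ we get $\int\psi^2p\le2h^2(q,q')+2h^2(p,q)$. Independence and $e^u\le1+u+u^2$ for $|u|\le1$ now show that

$$\xi_{q,q'}=T(q,q')-2H_V^2(p,q)+\tfrac18H_V^2(q,q')$$

satisfies $\mathbb Ee^{\xi_{q,q'}/16}\le1$. Hence $\xi=\max_{q,q'}\xi_{q,q'}$ has mean at most $32\log|\mathcal Q|$.

For $q\in\mathcal Q'$, antisymmetry of $T$ and the definition of a winner give

$$-T(q,\hat q)=T(\hat q,q)\le\max_{q'\in\mathcal Q'}T(q,q')\le2H_V^2(p,q)+\xi.$$

Together with $\xi_{q,\hat q}\le\xi$, this yields $H_V^2(q,\hat q)\le32H_V^2(p,q)+16\xi$. The triangle inequality finishes the proof. ∎

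**Proof of Proposition 3.1.**

*Step 1: reduction of the upper bound.* Fix $f_*\in\mathcal S$. If $b(1)=N\Delta^2\le1$, then $B_N=N\Delta^2$ and the constant estimator $f_*$ suffices.

Otherwise let $M_0\le r$ be the largest power of two with $M_0^{d-1}\le b(M_0)$, and put $M=\min(2M_0,r)$. We have $B_N\ge M_0^{d-1}$. Also $b(M)\le2M^{d-1}$, by maximality if $M_0<r$ and by $b(r)\le2N_0$ if $M_0=r$. It therefore suffices to construct $\hat p$ with

$$\mathbb EH^2(p,\hat p)\le C\{M^{d-1}+b(M)+D_N\}.\tag{6}$$

*Step 2: the candidates.* Put $\varepsilon=M^{-\alpha}$ and $t=r\varepsilon$. The set $\Gamma$ contains a sup-norm $\varepsilon$-net of log-cardinality at most $CM^{d-1}$ (van der Vaart and Wellner 1996, Theorem 2.7.1).

For $1\le m\le N$, choose an i.i.d. estimator $\phi_m$ with worst-case risk at most $\rho_m+1/N$, and let $\phi_0=f_*$. Replace $\phi_m$ by $f_*$ whenever $h(\phi_m,f_*)>2\Delta$. This does not increase its loss at any $f\in\mathcal S$. Afterwards $\phi_m$ is always within $3\Delta$ of every mixture of members of $\mathcal S$.

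For $\tilde\gamma$ in the net, let $\tilde a_i$ be its pixel fractions. Let $U_1$ and $U_0$ be the sets of pixels contained respectively in

$$\{y\le\max(\tilde\gamma(x)-\varepsilon,\zeta)\}\qquad\text{and}\qquad\{y\ge\min(\tilde\gamma(x)+\varepsilon,1-\zeta)\}.$$

Let $m_j$ be the number of training pixels in $U_j$, and let $\hat f_j$ be $\phi_{m_j}$ applied to them. The candidate associated with $\tilde\gamma$ is $q_i=(1-\tilde a_i)\hat f_0+\tilde a_i\hat f_1$. These candidates form $\mathcal Q$.

*Step 3: one candidate is accurate.* Take $\tilde\gamma$ with $\|\gamma-\tilde\gamma\|_\infty\le\varepsilon$. On $U_j$ we have $a_i=\tilde a_i=j$, so $\hat f_j$ is computed from an i.i.d. sample of $f_j$.

Every other pixel meets the band $|y-\tilde\gamma(x)|\le\varepsilon$. As $\tilde\gamma$ is $C$-Lipschitz, there are at most $CN_0(1+t)$ such pixels, and on them $|a_i-\tilde a_i|\le\min(t,1)$. With $\tilde p_i=f_{\tilde a_i}$, inequality (5) gives

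$$H^2(p,\tilde p)\le CN_0(1+t)\,\omega(\min(t,1))\le Cb(M).$$

In each column, $U_j$ is a run of pixels starting at the bottom or at the top. Such a run has at least as many training pixels as test pixels. Joint convexity therefore gives

$$H_V^2(\tilde p,q)\le\sum_{j=0,1}\{m_j+CN_0(1+t)\}\,h^2(f_j,\hat f_j).$$

When $m_j\ge N_0$, we have $m_j\mathbb Eh^2(f_j,\hat f_j)\le D_N+1$. There are two cases.

- If $t\ge1$, the remaining contributions, including any with $m_j<N_0$, are at most $CN_0t\Delta^2=Cb(M)$.
- If $t<1$, then $\alpha>1$, so $U_j$ contains a full extreme layer. Thus $m_j\ge N_0$, and the factor in braces is at most $Cm_j$.

In both cases $\mathbb EH_V^2(p,q)\le C\{b(M)+D_N+1\}$. Lemma A.1, applied conditionally on the training pixels, proves (6) on each of the two test sets.

On each extreme layer, use $\phi_{N_0}$ applied to that layer. If $\alpha>1$ the layer is pure and costs at most $D_N+1$. If $\alpha=1$ it costs at most $9N_0\Delta^2\le9b(M)$. This proves (6). When $\alpha=1$ we always have $t\ge1$, so the values of $a_i$ on cut pixels played no role.

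*Step 4: the learning cost is necessary.* Given $N_0\le m\le N$, put $j=\min(\lfloor m/N_0\rfloor,r-1)$ and $m'=jN_0\in[m/2,m]$. Take $\gamma\equiv j/r$ and fix $f_0$.

Given any $\hat p$, average $\hat p_i$ over the $m'$ pixels below the graph, and integrate out the observations above it. The result $\bar f$ is an estimator of $f_1$ from $m'$ i.i.d. observations. By convexity, $\mathbb EH^2(p,\hat p)\ge m'\mathbb Eh^2(f_1,\bar f)$. Hence $N\mathcal R_N\ge m'\rho_{m'}\ge m\rho_m/2$.

*Step 5: the boundary cost is necessary.* Fix any power of two $M\le r$, put $t=rM^{-\alpha}$, and choose a pair with $\omega_{01}(t)\ge\omega(t)/2$. Let $\varphi$ be smooth, compactly supported in $(0,1)^{d-1}$, valued in $[0,1]$, and equal to $1$ on the centred cube of volume $1/2$. For binary vectors $v$, define

$$\gamma_v(x)=\tfrac12+\lambda M^{-\alpha}\sum_{j\in\{0,\dots,M-1\}^{d-1}}v_j\,\varphi(Mx-j).$$

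These functions belong to $\Gamma$ for $0\le\lambda\le\lambda_0$, where $\lambda_0\in(0,1/4]$ depends only on $(d,\alpha,A)$. Different bumps occupy different columns. Thus $H^2(p^v,p^{v'})$ is $\Psi(\lambda)$ times the Hamming distance, for a continuous function $\Psi$ with $\Psi(0)=0$.

Each bump occupies $N_0/M^{d-1}$ columns. In at least a third of them, it has full height on at least a quarter of the base. Take $\lambda=\lambda_0$, put $\tau=\lambda_0t$, and consider such a column.

- If $\tau\le1$, the first pixel above height $1/2$ has $a_i\ge\tau/4$.
- If $\tau>1$, at least $\tau/2$ pixels above that height have $a_i\ge1/4$.

By (3), the column contributes at least $\omega_{01}(\tau)/128\ge c\,\omega(t)$. Therefore $\Psi(\lambda_0)\ge c\,b(M)/M^{d-1}$. Choose $\lambda$ with $\Psi(\lambda)=\min\{1,\Psi(\lambda_0)\}$. Assouad's lemma gives $N\mathcal R_N\ge c\min\{M^{d-1},b(M)\}$, as required.

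For pure pixels and $\alpha=1$, Step 4 is unchanged. In Step 5 use the base height $1/2+1/(2r)$ and $\lambda=\lambda_0$. Each bump has full height at a fraction at least $2^{1-d}$ of its column centres. It therefore changes the labels of $n_*\ge cN_0t/M^{d-1}$ pixels. By connectedness we can choose the pair so that $n_*h^2(f_0,f_1)=\min\{1,n_*\Delta^2/4\}$, and we conclude in the same way. ∎

**A likelihood inequality.** The remaining proofs use the following lemma. Averaging with the true density is a device of Birgé and Massart (1993). Shrinking a convex set towards one of its points was used by Blum and Kalai (1999) for portfolios, and by Compton *et al.* (2026) to cover Hellinger balls. We apply it directly to the likelihood.

**Lemma A.2.** *Consider finitely many models $\mathfrak m=\{q^\theta:\theta\in\Theta_{\mathfrak m}\}$, where $\Theta_{\mathfrak m}$ is compact and convex of dimension $d_{\mathfrak m}$, and $q_i^\theta$ is affine in $\theta$. Suppose that $\sum e^{-x_{\mathfrak m}}\le1$ and $\mathrm{pen}(\mathfrak m)\ge20d_{\mathfrak m}+8x_{\mathfrak m}$. If $\hat q$ maximises the penalised log-likelihood to within $1$, then for every image $p$,*

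$$\mathbb EH^2(p,\hat q)\le60\inf_{\mathfrak m,\ q\in\mathfrak m}\Big\{\sum_i\mathrm{KL}(p_i,q_i)+\mathrm{pen}(\mathfrak m)+10\Big\}.$$

*Proof.* Fix a model, of dimension $D$. Put $\bar q^\theta=(p+q^\theta)/2$ and

$$\Lambda(\theta)=\sum_i\log\frac{q_i^\theta}{p_i}(X_i),\qquad Z(\theta)=\sum_i\log\frac{\bar q_i^\theta}{p_i}(X_i),\qquad v(\theta)=H^2(p,\bar q^\theta).$$

Then $Z$ is concave, $v$ is convex, and $\Lambda\le2Z$. The pointwise bound $|\sqrt q-\sqrt p|\le(2+\sqrt2)|\sqrt{\bar q}-\sqrt p|$ gives $H^2(p,q^\theta)\le12v(\theta)$.

The variable $Y=\sqrt{\bar q_i/p_i}(X_i)$ has mean $1-h^2(p_i,\bar q_i)/2$. Since $Y\ge2^{-1/2}$, it also satisfies $1/Y\le2-Y+\sqrt2(1-Y)^2$. Multiplying over pixels gives

$$\mathbb Ee^{Z/2}\le e^{-v/2},\qquad\mathbb Ee^{-Z/2}\le e^{2v}.\tag{7}$$

Let $\Theta_t=\{v\le t\}$ be nonempty, and let $\nu$ be the uniform law on it, relative to its affine hull. By (7) and Jensen's inequality, both

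$$U=\int e^{(Z+v)/2}d\nu\qquad\text{and}\qquad W=\exp\Big(-\tfrac12\int Z\,d\nu-2t\Big)$$

have mean at most $1$.

For $\theta,\theta'\in\Theta_t$, put $\theta''=0.99\,\theta+0.01\,\theta'$. Convexity gives $H^2(\bar q^\theta,\bar q^{\theta''})\le0.04t$. So $v(\theta'')\ge u$, where we may always take $u=0$, and may take $u=t/4$ if $v(\theta)>t/2$.

For fixed $\theta$, the points $\theta''$ fill a subset of $\Theta_t$ of $\nu$-measure at least $100^{-D}$. Restrict the integral $U$ to this subset, and use concavity and Jensen's inequality. This gives

$$U\ge100^{-D}\exp\Big\{0.495Z(\theta)+0.005\int Z\,d\nu+u/2\Big\},$$

that is,

$$e^{0.495Z(\theta)}\le100^D\,UW^{0.01}e^{0.02t-u/2}.$$

Raise this to the power $50/99$. Hölder's inequality gives $\mathbb E(UW^{0.01})^{50/99}\le1$, and so

$$\mathbb E\sup_{t/2<v\le t}e^{Z/4}\le11^De^{-t/20},\qquad\mathbb E\sup_{v\le20}e^{Z/4}\le11^De^{0.21}.$$

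Summing over $t=40\cdot2^j$, $j\ge0$, yields

$$\mathbb E\sup_\theta e^{\{\Lambda(\theta)+H^2(p,q^\theta)/60\}/8}\le\mathbb E\sup_\theta e^{Z/4+v/40}\le11^D\Big(e^{0.71}+\sum_{j\ge0}e^{-2^j}\Big)\le3\cdot11^D.$$

Let $\Xi$ be the supremum of $\Lambda+H^2/60-\mathrm{pen}$ over all models. Since $11<e^{20/8}$, we obtain $\mathbb Ee^{\Xi/8}\le3$, and hence $\mathbb E\Xi\le9$. For any $q^\theta\in\mathfrak m$, the definition of $\hat q$ gives

$$H^2(p,\hat q)/60\le\Xi-\Lambda(\theta)+\mathrm{pen}(\mathfrak m)+1.$$

Taking expectations proves the lemma. ∎

In particular, a likelihood maximiser to within $1$ over $\mathcal S_L$, based on $m$ i.i.d. observations from $f\in\mathcal S_L$, satisfies

$$\mathbb Eh^2(f,\hat f)\le CL/m.\tag{8}$$

**Proof of Proposition 3.2.** The tree of $\mathcal P$ has $(4|\mathcal P|-1)/3$ nodes and has a prefix code using one bit per node. Hence $\sum_{\mathcal P}e^{-|\mathcal P|}\le1$. Lemma A.2 applies with dimension $(L-1)|\mathcal P|$ and weight $|\mathcal P|$.

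For a power of two $M\le r$, split every open dyadic square of side greater than $1/M$ that meets the graph. At most $(A+2)2^j$ squares of side $2^{-j}$ meet it. The resulting RDP has at most $CM$ cells, and the cells meeting the graph contain at most $CN/M$ pixels. Assign $f_{1/2}$ to these cells and the true density to all others. For every $a\in[0,1]$,

$$\mathrm{KL}(f_a,f_{1/2})\le\int\frac{(f_a-f_{1/2})^2}{f_{1/2}}\le\int\frac{(f_1-f_0)^2}{2(f_0+f_1)}\le\delta^2.$$

Thus $\mathbb EH^2\le C(N\delta^2/M+LM)$. Take for $M$ the largest power of two not exceeding $\max(1,\delta\sqrt{N/L})$.

For the converse, (2) covers $L<16$, so let $L\ge16$. Take for $f_1$ the uniform mixture of the first $\lfloor L/2\rfloor$ components, and for $f_0$ that of the others. Let $w\ge2$ be the largest power of two not exceeding $\min(r,\sqrt L/2)$, and set $\gamma\equiv w/(2r)$. Consider each of the $r/w$ dyadic squares of side $w$ pixels along the bottom edge.

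- If the square lies in one cell, the estimate is constant on it. Half its pixels follow $f_0$ and half follow $f_1$, so it contributes at least $w^2/2$.
- Otherwise its cells have at most $L/16$ pixels each. A fitted mixture then uses at most $L/16$ components, whose total mass under $f_0$ or $f_1$ is at most $3/16$. By Cauchy–Schwarz, each pixel contributes at least $2-2\sqrt{3/16}\ge1$.

Hence $H^2(p,\hat p)\ge rw/2$ almost surely, which is the claim. ∎

**Proof of Proposition 3.3.** Give a coloured partition with specified supports the weight

$$x_{\mathfrak m}=|\mathcal P|\log(eK)+\sum_{j=1}^K\Big\{\log\binom L{|S_j|}+2|S_j|\Big\}.$$

Then $\sum e^{-x_{\mathfrak m}}\le\sum_{K\ge1}(\sum_{l\ge1}e^{-2l})^K\le1$. The dimension is at most $\sum|S_j|$, and $\binom Ll\le(eL/l)^l$, so the penalty meets the condition of Lemma A.2.

The approximation in the preceding proof uses only $f_0$, $f_1$ and $f_{1/2}$, each with at most $\min(2k,L)$ components. Therefore

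$$\mathbb EH^2\le C\{N\delta^2/M+M+k\log(eL/k)\}.$$

Take for $M$ the largest power of two not exceeding $\max(1,\delta r/2)$.

For the lower bound, (2) gives $cN^{-1/2}$ as soon as two components have disjoint supports. For the other term, put

$$k'=\min(k,\lfloor L/2\rfloor),\qquad J=\lfloor L/k'\rfloor\ge2,\qquad\epsilon^2=\min\{1,k'\log J/(2N)\}.$$

On $\{1,\dots,k'\}\times\{-1,1\}^J$ with the uniform probability, take among the components

$$g_{u,j}(u',z)=k'\,\mathbf 1_{\{u'=u\}}(1+\epsilon z_j).$$

For $v\in\{1,\dots,J\}^{k'}$, the density $f^v(u,z)=1+\epsilon z_{v_u}$ belongs to $\mathcal S_k$. The distance $h^2(f^v,f^{v'})$ is at least $\epsilon^2/(2k')$ times the Hamming distance.

Fix all coordinates of $v$ except $v_u$. Let $Q$ be the law of $N$ observations when the density on block $u$ is replaced by $1$. The likelihood ratio of $(f^v)^{\otimes N}$ to $Q$ has second moment $(1+\epsilon^2/k')^N\le J^{1/2}$. By Cauchy–Schwarz, any $\hat v_u$ is correct with average probability at most

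$$J^{-1}\sum_jJ^{1/4}Q(\hat v_u=j)^{1/2}\le J^{-1/4}\le2^{-1/4}.$$

Projecting a density estimator onto the nearest $f^v$ now gives $\rho_N\ge c\epsilon^2$. Since $k'\log J\ge ck\log(eL/k)$, Proposition 3.1 completes the proof. ∎

**Proof of Proposition 3.4.** Put $A'=\lceil A\rceil$. A *staircase* is a vector $u\in\{0,\dots,r\}^r$ with $|u_{j+1}-u_j|\le A'$. In column $j$, its lower set consists of the layers at most $u_j$, and its upper set of the layers above $u_j+A'+1$.

Taking $u_j=\lfloor r\inf_{\text{column }j}\gamma\rfloor$ gives a staircase. Its lower set $U_1$ follows $f_1$, its upper set $U_0$ follows $f_0$, and at most $Cr$ pixels lie in neither.

Divide the columns into windows of width $w$, the largest power of two not exceeding $\log N$. Form a list $\mathcal L$ of mixtures by maximising the likelihood, to within $1$, on the training pixels of each of the following sets:

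- the lower and upper set of each staircase, restricted to a single window;
- each dyadic square.

There are at most $2r(r+1)(2A'+1)^w+2N\le N^C$ such sets. Let $\mathcal Q$ consist of the images equal to some $\hat f_1\in\mathcal L$ on the lower set of a staircase and to some $\hat f_0\in\mathcal L$ elsewhere. Then $\log|\mathcal Q|\le Cr$.

*Accuracy.* Suppose that $U_1$ is nonempty. Some window contains at least $|U_1|w/r$ of its pixels, and at least half of these are training pixels. By (8), the corresponding member of $\mathcal L$ satisfies

$$|U_1|\,\mathbb Eh^2(f_1,\hat f_1)\le CLr/w.$$

Alternatively, let $\tau=\max\gamma\ge\eta$, so that $|U_1|\le\tau N$. Under a maximiser of $\gamma$, on the bottom edge, the lower region contains a dyadic square of side at least $\tau/(2A+2)$. If this side is less than $2/r$, then $|U_1|\le Cr$. Otherwise at least half of the square's pixels are training pixels, and (8) gives a member of $\mathcal L$ with $|U_1|\,\mathbb Eh^2(f_1,\hat f_1)\le CL/\tau$.

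The same arguments apply to $U_0$. Hence

$$\mathbb E\min_{q\in\mathcal Q}H_V^2(p,q)\le C\big(r+L\min\{r/\log N,1/\eta\}\big).\tag{9}$$

*Selection.* Fix a pair $(\hat f_0,\hat f_1)$. Let $F(u)$ be the sum of $\psi(\hat f_0,\hat f_1)(X_i)$ over the test pixels in the lower set of $u$. Then $T(q^u,q^{u'})=F(u')-F(u)$, so a maximiser of $F$ is a winner among the images using this pair. Dynamic programming over the columns finds it in $O(N)$ operations.

Now take a winner among the at most $|\mathcal L|^2$ images so obtained. Two applications of Lemma A.1, conditionally on the training pixels, bound its expected loss by a constant times the right side of (9). Use $g_1$ on the two extreme layers, at a cost of at most $4r$.

*Computing the list.* Each fit can be obtained by EM from uniform weights (Csiszár and Tusnády 1984). Indeed, let $\pi^*$ maximise the likelihood of $m$ observations. Its optimality conditions and Jensen's inequality bound the log-likelihood gap at iteration $l$ by

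$$m\sum_\ell\pi^*_\ell\log(\pi_\ell^{l+1}/\pi_\ell^l).$$

These bounds sum to at most $m\log L$. So one of the first $\lceil m\log L\rceil$ iterates is within $1$ of the maximum. ∎

**Proof of Proposition 4.1.**

(a) For mixtures of $L$ densities from a VC-subgraph class of index $\nu$, Lecestre (2023) gives $m\rho_m\le CL\nu\log(em)$. Diagonal Gaussian log-densities lie in a vector space of dimension $2n+1$, so $\nu\le2n+3$. Thus $D_N\le CLn\log N$. Since $\Delta=\sqrt2$, the claim follows from (2).

(b) Here $h^2=2(1-e^{-n\|\theta-\theta'\|^2/8})\le n\|\theta-\theta'\|^2/4$. Taking $\theta_{00}=\pm1$ shows that $\Delta\ge1$. Put $\mu=\min\{N,n,(nN)^{1/(2s+1)}\}$.

The minimax squared error over the Besov body, at noise variance $\epsilon^2\le1$, is at most $C\epsilon^{4s/(2s+1)}$ (Donoho and Johnstone 1998). With $\epsilon^2=1/(nm)$ this gives $m\rho_m\le C(nm)^{1/(2s+1)}$. The sample mean gives $m\rho_m\le n/4$, and always $\rho_m\le2$. Hence $D_N\le C\mu$.

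Conversely, choose $j$ with $2^j\le\max(1,\mu/2)<2^{j+1}$. The vectors supported on level $j$ with entries in $\{0,(nN)^{-1/2}\}$ lie in the body. Their distances $h^2$ lie between $1/(8N)$ and $1/(4N)$ times the Hamming distance. Assouad's lemma gives $N\rho_N\ge c\mu$. Now apply (2).

(c) By (8), $D_N\le C$. Let $f_0$ be the standard normal density and $f_1$ the other one. Under $f_0$, the ratio $Y=f_1/f_0$ satisfies $\mathbb P(Y>y)=(\sigma^2y)^{-\kappa}$ for $y\ge\sigma^{-2}$. Splitting the integral at $Y=1/t$ gives

$$I(t)=\mathbb E\frac{t^2(Y-1)^2}{1+tY}\asymp t^\kappa,\qquad0<t\le1.$$

With the densities exchanged, the ratio is bounded and $I(t)\le Ct^2$. By (4), $\omega(t)\asymp t^\kappa$ on $(0,1]$.

The two terms defining $B_N$ therefore balance when $M\asymp r(rM^{-\alpha})^\kappa$, that is, at $r^{(1+\kappa)/(1+\alpha\kappa)}\in[r^{1/\alpha},r]$. Since $b$ is nonincreasing, this is the order of $B_N$, and Proposition 3.1 gives the result. ∎
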